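# Clustered Non-stationary Bandits: Two Reward Models Are Tractable, Three Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clustered non-stationary bandit, every user switches at unknown times among $m$ shared linear reward models. Existing efficient solutions need separated models, detectable changes and well-conditioned random arms. We determine for which $m$ these assumptions can be dropped. With $\Gamma$ stationary periods, $K$ arms and dimension $d$, we give a polynomial-time algorithm for $m=2$ with regret $\tilde O\big(\sqrt{KT(\Gamma+\mathrm{poly}(d,K))}\big)$ on every fixed sequence of users, arms and changes. For $m=3$ the same bound is attainable with unlimited computation. However, if learning parity with noise is subexponentially hard, no polynomial-time algorithm attains it, even with one user and two arms.

## 1 Introduction

A recommender system serves many users whose preferences overlap and change. Online clustering of bandits addresses the overlap (Gentile et al., 2014), and piecewise stationary bandits address the change (Garivier and Moulines, 2011). Li, Wu and Wang (2020) combined the two settings. In their model each user moves among $m$ unknown parameters in $\mathbb R^d$, and one test of homogeneity serves for both change detection and clustering.

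The purpose of this model is reuse. Once the parameters have been learned, a new user or a change should cost only the effort of recognizing one of $m$ alternatives, rather than that of estimating $d$ coefficients. The analysis of Li, Wu and Wang requires separated parameters, detectable changes, and i.i.d. arms with a well-conditioned covariance. Gentile et al. had already asked, for clustering alone, whether the statistical assumptions on the arms can be removed.

With unlimited computation they can. If there are $\Gamma$ stationary periods in total, exponential weights gives regret $\tilde O(\sqrt{KT(\Gamma+md)})$, whereas learning each period from scratch costs order $\sqrt{d\Gamma T}$. The real question is whether an efficient algorithm can make the cost of a period independent of the dimension. We allow it any polynomial startup cost in place of $md$, and answer the question for every $m$.

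- **For $m=2$ the answer is yes** (Theorem 5). Users may be interleaved arbitrarily, arms may depend on the user and on the parameters, and changes may be arbitrarily small or brief.
- **For $m\ge3$ the answer is no** (Theorem 6), under a standard cryptographic assumption. Under the same assumption, even for $m=2$, the startup cost cannot be reduced to its statistical value $\tilde O(d)$.

The algorithm never estimates the two parameters. It learns constraints on a quadratic polynomial that vanishes at every mean reward, whichever parameter is active. Two distinct roots determine a monic quadratic, so whenever the constraints leave two candidate rewards, both are genuine. This argument is specific to $m=2$.

## 2 Related work

**Non-stationary bandits.** Standard methods discount old data or restart (Garivier and Moulines, 2011; Wei and Luo, 2021). Recurrence has been exploited for finitely many experts or arms (Bousquet and Warmuth, 2002; Zheng et al., 2019), for kernel classification (Herbster et al., 2020), and for tracking a piecewise constant mean (Gafni et al., 2026). Applying the expert methods to linear models requires a net of size exponential in $d$.

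**Online clustering of bandits.** Gentile et al. (2014) assume a gap and regular i.i.d. arms. Li et al. (2025) weaken the regularity condition and also treat randomly perturbed adversarial arms. For the related model of a shared subspace, Hu et al. (2021) allow arbitrary arms but solve a nonconvex problem. Duong et al. (2026) give an efficient algorithm for an ellipsoidal arm set and known task boundaries. We know of no earlier efficient algorithm with our guarantee for arbitrary arms and hidden changes.

**Techniques.** Multiplying linear equations to eliminate unknown labels is the idea behind generalized PCA (Vidal et al., 2005). Chen et al. (2014) use a quadratic lift for two-component mixed regression with random designs. We also use the layering of Auer (2002), selective sampling (Cesa-Bianchi et al., 2009), and the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Our lower bound uses the fact that parity agrees with a low-degree real polynomial on most inputs. Daniely (2016) used this fact for hardness of learning halfspaces, and Alman and Williams (2017) for matrix non-rigidity. Tiegel (2023) gives a related lattice-based construction for halfspaces.

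## 3 Methodology

We first state the model. We then describe a test for candidate rewards, build the algorithm on it, and analyze the regret.

### 3.1 Problem formulation

At time $t\le T$ the learner sees a user $i_t\in\{1,\dots,n\}$ and a set $C_t$ of at most $K$ arms in the unit ball of $\mathbb R^d$. It plays $x_t\in C_t$ and observes $y_t=x_t^\top\theta_t+\eta_t$, with independent $\eta_t\sim N(0,1)$. Each $\theta_t$ is one of $m$ unknown vectors $\phi_1,\dots,\phi_m$ in the unit ball. The sequence $(i_t,C_t,\theta_t)$ is arbitrary but fixed before play.

A *period* is a maximal run of one user's visits with the same parameter. The learner knows $T$, $m$ and an upper bound $\Gamma$ on the number of periods, summed over users. Its regret is
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_{x\in C_t}x^\top\theta_t-x_t^\top\theta_t\Big).$$
We write $|\cdot|$ for the Euclidean norm, and measure our algorithm's time in real arithmetic operations.

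The following benchmark combines standard tools; Appendix C has the proof.

**Proposition 1.** *With unlimited computation, $R_T=O\big(\sqrt{KT(\Gamma+md)\log(mT)}\big)$ is achievable.*

A term of order $\sqrt{\Gamma T}$ is necessary already for $m=K=2$, since each period can be an independent two-armed problem.

### 3.2 Test statistic for candidate rewards

Let $m=2$ and $\Lambda=2dK\lceil\log T\rceil$. By increasing $\Gamma$ we may assume $\Gamma\ge\Lambda^{C_0}$, for an absolute constant $C_0$ that is chosen last. Exponents hidden in $\Lambda^{O(1)}$ never depend on $C_0$. We also assume $K\Gamma\le T$, since otherwise our bound is trivial.

For an arm $x$, the mean reward under either parameter is a root of
$$P_x(\mu)=(\mu-x^\top\phi_1)(\mu-x^\top\phi_2)=\langle w,\psi_x(\mu)\rangle,$$
where
$$w=(1,\,-\phi_1-\phi_2,\,\phi_1\otimes\phi_2),\qquad \psi_x(\mu)=(\mu^2,\,\mu x,\,x\otimes x).$$
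These vectors have dimension $D=1+d+d^2$, and $|w|^2\le6$. Let $e_0$ be the first basis vector.

Knowledge of $w$ is stored in a matrix $A$, initially the identity. Write $\|a\|=|A^{-1/2}a|$. A *cut* is a vector $a$ with
$$\|a\|=1,\qquad|\langle w,a\rangle|\le1,\qquad|a|\le T^{10}.$$
Applying it replaces $A$ by $A+aa^\top$.

**Lemma 2.** *Let $J=\lfloor22D\log_2T\rfloor+1$ and $\beta=\sqrt{J+6}$. Any sequence of cuts has length less than $J$. Throughout it, $|\langle w,a\rangle|\le\beta\|a\|$ for all $a$, and $1/\beta\le\|e_0\|\le1$.*

*Proof of Lemma 2.* Each cut doubles $\det A$, so $J$ cuts would give $2^J\le(1+JT^{20})^D\le T^{22D}$, which is false. Each cut adds at most one to $w^\top Aw$, so $w^\top Aw\le\beta^2$. Now use Cauchy–Schwarz, $\langle w,e_0\rangle=1$ and $A\succeq I$. ∎

Fix an accuracy $\Delta\le1$ and a small threshold $\rho=\Lambda^{-O(1)}$, chosen in Appendix B.3. Define
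$$Z_x(\mu)=\|\psi_x(\mu)\|+\Delta\|\psi_x'(\mu)\|+\Delta^2\|e_0\|,$$
$$S_x=\{\mu\in[-1,1]:\|\psi_x(\mu)\|\le\rho Z_x(\mu)\}.$$
The set $S_x$ holds the candidate mean rewards of $x$. Its endpoints solve equations of constant degree. Taylor's formula gives
$$Z_x(\mu+\Delta\delta)\le(1+|\delta|)^2Z_x(\mu),\tag{1}$$
$$\|\psi_x(\mu+\Delta\delta)-\psi_x(\mu)\|\le|\delta|Z_x(\mu)\quad\text{for }|\delta|\le1.\tag{2}$$

Put $\varepsilon=16\beta\rho\le1/100$. The next lemma says that two distinct candidates are both genuine.

**Lemma 3.** *Suppose $A$ was built from cuts, and $\alpha_1,\alpha_2\in S_x$ satisfy $g=\alpha_2-\alpha_1\ge\Delta$. Then one of $x^\top\phi_1,x^\top\phi_2$ is within $\varepsilon\Delta$ of $\alpha_1$, and the other is within $\varepsilon\Delta$ of $\alpha_2$.*

*Proof of Lemma 3.* Let $h=\max_k\|\psi_x(\alpha_k)\|$. Since $\psi_x$ is quadratic,
$$\psi_x'(\alpha_k)=\frac{\psi_x(\alpha_2)-\psi_x(\alpha_1)}{g}\pm ge_0 .$$
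Hence $Z_x(\alpha_k)\le3h+2\Delta g$, and membership in $S_x$ gives $h\le4\rho\Delta g$. By Lemma 2, $|P_x(\alpha_k)|\le4\beta\rho\Delta g$. The displayed identity then gives $|P_x'(\alpha_k)|\ge g-8\beta\rho\Delta\ge g/2$.

A quadratic $P$ has a root within $2|P(\alpha)/P'(\alpha)|$ of $\alpha$, and here that distance is at most $\varepsilon\Delta$. The roots found for $\alpha_1$ and $\alpha_2$ differ because $g\ge\Delta$. ∎

### 3.3 Algorithm

The upper layer eliminates arms at accuracies $\Delta_j=2^{1-j}$, $j=1,\dots,L$. Here $L$ is the last index with $\Delta_L\ge\sqrt{K\Gamma/T}$. Each level has its own *forecaster*, which predicts the mean reward of a user–arm pair and may then request the reward.

> **Algorithm 1.** At each time $t$:
> 1. Set $\mathcal A_1=C_t$.
> 2. For $j=1,\dots,L$, compute forecaster $j$'s predictions on $\mathcal A_j$ without changing its state. Let $\mathcal A_{j+1}$ contain the arms predicted within $2\Delta_j$ of the highest prediction.
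> 3. Draw $j$ uniformly from $\{1,\dots,L\}$ and $x$ uniformly from $\mathcal A_j$. Feed $(i_t,x)$ to forecaster $j$.
> 4. If it requests the reward, play $x$ and give the reward to that forecaster only. Otherwise play any arm of $\mathcal A_{L+1}$.

We now describe the forecaster at accuracy $\Delta$. Write $(i_t,x_t)$ for its input, $\mu_t=x_t^\top\theta_t$, and
$$p=\frac{\sqrt{K\Gamma/T}}{\Delta},\qquad M_0=\frac{\Gamma}{\Delta^2},\qquad M=\frac{M_0}{p}.$$
Thus $p\le1$ and $pT=KM=\sqrt{K\Gamma T}/\Delta$.

**• Independent copies.** The forecaster returns the median of $Q=\Theta(\log T)$ independent runs. Let $\sigma^2=7Q$. Given a reward $y$, draw $7Q$ independent variables $\zeta_k\sim N(0,\sigma^2)$, with average $\bar\zeta$. The variables $y+\zeta_k-\bar\zeta$ are independent $N(\mu_t,\sigma^2)$. Each run receives seven of these *copies*.

**• Prediction.** A run holds a matrix $A$ and computes $S_t=S_{x_t}$. The round is *covered* if $\mu_t\in S_t$, and *split* if $S_t$ has diameter at least $\Delta$. If it is not split, the run predicts any point of $S_t$, or zero if $S_t$ is empty. If it is split, the run chooses an endpoint of $S_t$ by comparing the round with the user's recent split rounds (Appendix B.3). After predicting, it *keeps* the round with probability $p$, and requests the rewards of kept rounds.

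**• Finding cuts.** If $p\le\Lambda^{-c}$, for a constant $c$, the run can afford to measure occasional means accurately with extra requests (Appendix B.1). Otherwise it extracts cuts from statistics averaged over the kept rounds (Appendix B.2).

### 3.4 Regret analysis

The main work, done in Appendix B, is the following guarantee.

**Lemma 4.** *Consider any fixed input of length at most $T$, with at most $\Gamma$ periods and two parameters. The forecaster runs in polynomial time. In expectation, it errs by more than $\Delta$ on $O(M\log^2T)$ rounds and requests $O(KM\log T)$ rewards.*

**Theorem 5.** *There is an absolute constant $C$ such that, for $m\le2$, Algorithm 1 runs in time $\mathrm{poly}(d,K,T)$ and*
$$R_T=O\Big(\sqrt{KT\big(\Gamma+(dK\log T)^C\big)}\;\log^4T\Big).$$

*Proof of Theorem 5.* The input of forecaster $j$ is determined by the randomness of step 3 and by the levels before $j$. These are independent of its own noise and coins. Lemma 4 therefore applies after conditioning on them.

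Say that level $j$ *errs* if some prediction on $\mathcal A_j$ is off by more than $\Delta_j$. In that case step 3 feeds it such an arm with probability at least $1/(LK)$. Writing $M_j$ for its value of $M$, level $j$ errs on $O(LKM_j\log^2T)$ rounds in expectation.

If no level before $j$ errs, then $\mathcal A_j$ contains an optimal arm and all its arms have gap at most $8\Delta_j$. The sets are nested, so considering the first level that errs bounds the regret of a round by
$$4\Delta_L+\sum_{j\le L}8\Delta_j\big(\mathbf 1\{j\text{ errs}\}+\mathbf 1\{j\text{ requests}\}\big).$$
Sum over rounds, using $\Delta_jKM_j=\sqrt{K\Gamma T}$, $\Delta_L<2\sqrt{K\Gamma/T}$ and $L=O(\log T)$. Finally, recall that $\Gamma$ was raised to at least $\Lambda^{C_0}$. ∎

The theorem specializes to both original problems.

**Case 1**: Without changes, $\Gamma=n$. The regret is $\tilde O(\sqrt{KnT})$ once there are polynomially many users. This answers the question of Gentile et al. for two clusters and arbitrary fixed arm sets.

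**Case 2**: With one user, the environment alternates between two unknown regimes. After polynomially many changes the regret is $\tilde O(\sqrt{K\Gamma T})$, with no lower bound on the length of a period.

For fixed $K$, both rates are optimal up to logarithms and improve on learning from scratch by a factor of order $\sqrt d$.

## 4 Hardness for three parameters

We use learning parity with noise (LPN). For a uniform secret $s\in\{0,1\}^\lambda$, a sample is $(a,\langle a,s\rangle+e\bmod2)$, with $a$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$.

**Assumption 1 (Subexponential LPN).** *For some $\alpha\in(1/2,1)$, every algorithm running in time $2^{\lambda^\alpha}$ has advantage $o(1)$ in distinguishing LPN samples from uniform ones.*

For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(\lambda/\log\lambda)}$. In this section, learners are ordinary randomized algorithms that read real numbers to polynomially many bits.

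**Theorem 6.** *Suppose Assumption 1 holds. Fix $0<b<2-1/\alpha$, an integer $C\ge2$ and a polynomial-time learner. For infinitely many $d$, each of the following families contains an instance with $K=2$, $(\Gamma d)^C\le T\le d^{O(1)}$, and*
$$R_T\ge\exp\big((\log d)^b\big)\sqrt{(\Gamma+d)T}.$$

*(a) One user, $m=3$ and $\Gamma=d^C$.*

*(b) No changes, $m=2$ and $n=\Gamma=d$.*

Since $C$ is arbitrary, part (a) excludes every bound of the form
$$\sqrt{T(\Gamma+\mathrm{poly}(d))}\,\mathrm{polylog}(T)+\mathrm{poly}(\Gamma,d)$$
for every $m\ge3$. By Proposition 1, the obstruction is purely computational.

To construct the instances, choose $\alpha'\in(1/2,\alpha)$ with $b<2-1/\alpha'$. For large $\lambda$ put
$$k=\lceil\lambda^{\alpha'}\rceil,\qquad d=\lambda^{2k},\qquad\epsilon_0=2e^{-k^2/(2\lambda)}.$$
Then $d^{O(1)}=2^{o(\lambda^\alpha)}$.

A *row* is a uniform pair $(a,z)\in\{0,1\}^\lambda\times\{0,1\}$. Its *label* is $l=(-1)^{z+\langle a,s\rangle}$. Its feature vector $f$ lists $(-1)^{z+\sum_{i\in U}a_i}$ over all sets $U$ of size at most $k$, scaled to unit length. It has at most $\lambda^k$ coordinates.

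**Lemma 7.** *For each $s$ there is a vector $u$ with $|u|\le d$ such that $u^\top f=l$ with probability at least $1-\epsilon_0$.*

*Proof of Lemma 7.* Let $W=\sum_is_i$, $X=\sum_ia_is_i$ and $X_0=\lceil(W-k)/2\rceil$. The polynomial
$$(-1)^{X_0}\sum_{j\le k}(-2)^j\binom{X-X_0}{j}$$
equals $(-1)^X$ whenever $|X-W/2|\le k/2$. By Hoeffding's inequality, this fails with probability at most $\epsilon_0$.

The polynomial has degree at most $k$ in $a$. On the cube it is bounded by $\sum_{j\le k}(4\lambda)^j/j!\le\lambda^k$. By Parseval's identity its Fourier coefficients have norm at most $\lambda^k$. Undoing the scaling of $f$ gives $|u|\le\lambda^{3k/2}$. ∎

**Lemma 8.** *Take $N\le d^{O(1)}$ independent rows and $Y_j\sim N(l_j/\lambda,1)$. If an algorithm sees the rows and the $Y_j$, runs in time $d^{O(1)}$ and outputs $\hat l\in[-1,1]^N$, then $\mathbb E\,N^{-1}\sum_j\hat l_jl_j=o(1)$.*

*Proof of Lemma 8.* Given a challenge sample $(a,z_0)$, draw $Y$ from the equal mixture of $N(\pm1/\lambda,1)$, and let $\vartheta=\tanh(Y/\lambda)$. With probability $1-o(1)$, all $N$ draws have $|\vartheta|\le\lambda^{-1/4}$; otherwise abort. Draw $\nu\in\{\pm1\}$ with mean $2\vartheta$, and define $z$ by $(-1)^z=\nu(-1)^{z_0}$.

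For LPN samples, $l=\nu(-1)^e$. Thus $(l,Y)$ is independent of $(a,s)$ and $\mathbb E[l\mid Y]=\vartheta$, which is the distribution in the statement. By Bayes' rule,
$$\mathbb E[\nu\mid a,z,Y,s]=\frac{2\vartheta+l/2}{1+\vartheta l}=\frac l2+o(1).$$
For uniform samples, $\mathbb E[\nu\mid a,z,Y]=2\vartheta=o(1)$.

Run the algorithm and accept with probability $(1+N^{-1}\sum_j\hat l_j\nu_j)/2$. The advantage is one quarter of the expectation in the statement, up to $o(1)$. Assumption 1 completes the proof. ∎

*Proof of Theorem 6.* Let
$$r=\lfloor\epsilon_0^{-1/3}\rfloor,\quad N=r\Gamma,\quad \ell=(\Gamma d)^C,\quad T=N\ell,\quad\Delta=\frac1{\lambda\sqrt \ell}.$$
Consider a game in which row $j$ occupies $\ell$ consecutive rounds. Its arms are $\pm x_j$, with means $\pm\Delta l_j$. The vector $x_j$ is defined below without using $s$, and is padded with zeros to dimension $d$.

From $Y_j$ we can generate $\ell$ independent $N(\Delta l_j,1)$ rewards as $Y_j/\sqrt \ell+\zeta_i-\bar\zeta$, with standard normal $\zeta_i$. So the game can be simulated in time $d^{O(1)}$. Apply Lemma 8 with $\hat l_j$ equal to the average sign played on row $j$. The expected regret is
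$$(1-o(1))\Delta T=(1-o(1))\sqrt{r\Gamma T}/\lambda.\tag{3}$$
We next show that, with probability $1-o(1)$, the game belongs to the required family. Call a row *bad* if $u^\top f_j\ne l_j$.

For (a), let $x_j=(f_j,1)/\sqrt2$, and take
$$\phi_1=\sqrt2\Delta(u,0),\qquad\phi_2=\sqrt2\Delta(0,1),\qquad\phi_3=-\phi_2.$$
Use $\phi_1$ on good rows. On a bad row use $\phi_2$ or $\phi_3$ according to its label. The expected number of periods is at most $1+2\epsilon_0r\Gamma=o(\Gamma)$, and Markov's inequality applies.

For (b), give each user $r$ rows. Let $x_j=(f_j,\xi_j)/\sqrt2$, where the $\xi_j$ are independent random sign vectors in dimension $\lfloor d/2\rfloor$, scaled to unit length. Users with no bad row receive $\phi_1=\sqrt2\Delta(u,0)$.

The other users own at most $dr^2\epsilon_0=o(d)$ rows in expectation, and this set of rows is independent of the $\xi_j$. A $q\times d'$ random sign matrix with $q=o(d')$ has smallest singular value at least $\sqrt{d'}/2$ with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.6.1). On that event some $v$ with $|v|\le2\sqrt d$ satisfies $v^\top\xi_j=l_j$ on all these rows. Give these users $\phi_2=\sqrt2\Delta(0,v)$.

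In both cases the parameters lie in the unit ball. The regret is always at most $2\Delta T$, so some fixed instance of the family has regret at least (3). Finally, $\log r=\Omega(\lambda^{2\alpha'-1})$ and $\log d=\lambda^{\alpha'+o(1)}$, which gives the stated factor. ∎

Separation alone does not help. Giving each parameter a private coordinate of size $1/2$, on which all arms vanish, separates the parameters by a constant and changes no reward.

## 5 Conclusion

With two shared models, a polynomial-time learner can make the cost of a new user or a change independent of the dimension, with no regularity, separation or detectability assumption. With three it cannot, unless LPN is easier than believed. Efficient methods for the general model therefore need additional structure, and separation is not enough.

The exponent in Theorem 5 is large and has not been optimized. The algorithm needs a bound on $\Gamma$, Gaussian noise of known variance, and an environment fixed in advance. The gap in Theorem 6 exceeds every polylogarithm but is smaller than any power of $d$, and its exact size remains open. Our results also leave open the case of many users, no changes, and a fixed $m\ge3$.

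## Appendix A. Notation

| Notation | Description |
|---|---|
| $\Lambda$ | $2dK\lceil\log T\rceil$, with $\Lambda^{C_0}\le\Gamma\le T$ |
| $\Delta$, $p$ | target accuracy and probability of keeping a round |
| $M$, $M_0$ | mistake budgets on all rounds and on kept rounds |
| $\sigma^2$ | variance of a copy of the reward, of order $\log T$ |
| $J$, $\beta$ | bounds from Lemma 2, both $\Lambda^{O(1)}$ |
| $\rho$, $\varepsilon$ | threshold defining $S_x$, and $\varepsilon=16\beta\rho$ |

Parameters are fixed in this order: $\rho$ in B.3, then $c$ in B.1, then those of B.2 as they appear, and finally $C_0$.

## Appendix B. Proof of Lemma 4

We prove two statements about a single run. Finding cuts uses five of its copies, and choosing endpoints uses the other two.

**Lemma 9.** *With probability at least $0.95$, every update of $A$ is a cut and only $O(M_0)$ kept rounds are uncovered.*

**Lemma 10.** *Condition on the kept rounds and on the history of $A$, and suppose every update is a cut. With probability at least $0.99$, the wrong endpoint is chosen on only $O(M_0\log^2T)$ kept split rounds.*

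*Proof of Lemma 4.* A covered round that is not split is predicted within $\Delta$. By Lemma 3, so is a split round with the right endpoint. Hence, with probability at least $0.94$, a run makes at most $X=O(M_0\log^2T)$ mistakes on kept rounds.

Whether a round is a mistake is decided before the coin that keeps it. The coins of the first $\lceil100X/p\rceil$ mistakes are therefore independent, and at most $X$ of them succeed with probability below $0.02$. So, with probability at least $0.9$, the run is *good*: it makes $O(M\log^2T)$ mistakes in total.

With probability at least $1-1/T$, at least $0.7Q$ runs are good. Whenever the median is then wrong, at least $0.2Q$ good runs are wrong. This proves the mistake bound.

Each run requests at most $pT=KM$ rewards in expectation for kept rounds, and at most $KM$ more in B.1. All procedures below use only linear algebra and dynamic programming of polynomial size. ∎

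### B.1 Proof of Lemma 9 when $p\le\Lambda^{-c}$

Set
$$\kappa=\frac{\rho}{8\beta},\qquad n_0=\lceil4d\log_2T\rceil,\qquad h=\frac{\kappa^2\Delta^2}{20\sigma^2n_0\log T}.$$

**Queries.** Each input round $t$ opens a *query* with probability $q=J/M$, independently of everything else. The query starts with $V=I$ and watches later rounds $s$ of the same user. Whenever $x_s^\top V^{-1}x_s>h$, it requests the reward and adds $x_sx_s^\top$ to $V$. Each request multiplies $\det V$ by more than $1+h$, so there are at most $n_0/h$ requests.

The query is *answered* as soon as $x_t^\top V^{-1}x_t\le2n_0h$. Its answer $\tilde\mu$ is the ridge estimate of $\mu_t$, clipped to $[-1,1]$. Answers are processed in order, with a fixed rule for ties. If
$$\|\psi_{x_t}(\tilde\mu)\|>\rho Z_{x_t}(\tilde\mu)/8,$$
the run updates $A$ with $\psi_{x_t}(\tilde\mu)/\|\psi_{x_t}(\tilde\mu)\|$.

The expected number of requests is at most $qTn_0/h=KM\Lambda^{O(1)}/\Gamma\le KM$.

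**Few rounds are late.** The answer time of a possible query depends only on the input. Call a round *late* if its query would not be answered within its period.

Scan a period backwards with $k_0=\lfloor n_0/h\rfloor+1$ initially empty bins. Put $x_t$ in the first bin $\mathcal G$, if any, for which
$$x_t^\top\Big(hI+\sum_{s\in\mathcal G}x_sx_s^\top\Big)^{-1}x_t>1.$$
Each insertion doubles a determinant, and $h\ge T^{-2}$. So a bin holds at most $n_0$ rounds.

Suppose $x_t$ enters no bin and its query is still open after the period. Some bin $\mathcal G$ of later rounds contains none of its requests. Every $s\in\mathcal G$ then has $x_s^\top V^{-1}x_s\le h$. Since $x_tx_t^\top\preceq hI+\sum_{s\in\mathcal G}x_sx_s^\top$, we get $x_t^\top V^{-1}x_t\le hd+hn_0\le2n_0h$, a contradiction.

Thus at most $N_0=\Gamma n_0k_0=\Lambda^{O(1)}pM$ rounds are late. The same argument on a prefix of the input shows that at most $N_0$ possible queries are open at any time. Choose $c$ so that $JN_0\le M/100$. Then no late round is queried with probability at least $0.99$.

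**Answers give cuts.** For a round that is not late, the ridge estimate has bias at most $\sqrt{2n_0h}$ and standard deviation at most $\sigma\sqrt{2n_0h}$. With probability at least $0.99$, all such possible answers are within $\kappa\Delta$ of the truth. Condition on such noise, and on no late round being queried.

Since $P_{x_t}(\mu_t)=0$, inequality (2) gives
$$|\langle w,\psi_{x_t}(\tilde\mu)\rangle|\le\beta\kappa Z_{x_t}(\tilde\mu)=\rho Z_{x_t}(\tilde\mu)/8 .$$
Also $Z_{x_t}\ge\Delta^2/\beta$, which bounds the Euclidean norm of an update by $T^{10}$. So every update is a cut.

If $\mu_t\notin S_{x_t}$ when its answer is processed, then (1) and (2) give $\|\psi_{x_t}(\tilde\mu)\|\ge(\rho/4-\kappa)Z_{x_t}(\tilde\mu)$. A cut then occurs.

**Counting.** A round's query coin is independent of $A$ just before its answer would be processed. There are fewer than $J$ cuts. So, in expectation, at most $J/q=M$ non-late rounds are uncovered at that moment.

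Any other uncovered round is late, or has its possible query open when some cut occurs. There are $O(JN_0)=O(M)$ of these. The coins for keeping rounds are independent of this whole process. Two applications of Markov's inequality finish the proof. ∎

### B.2 Proof of Lemma 9 when $p>\Lambda^{-c}$

With probability at least $0.99$, at most $100KM_0/p$ rounds are kept. Divide them into consecutive *epochs* of $\lfloor M_0/J\rfloor$ rounds. There are at most $N_e=\Lambda^{O(1)}$ epochs. At the end of each, the run performs two tests and applies at most one returned vector.

In this subsection, "with high probability" means with probability $1-\Lambda^{O(1)}/\Gamma$, given that all earlier updates were cuts. We show that, with high probability:

1. every returned vector is a cut;
2. a vector is returned if more than $M_0/N_e$ rounds of the epoch are uncovered.

This suffices. The epochs that end with a cut, together with the last epoch, contain at most $M_0$ rounds. The others contain at most $M_0$ uncovered rounds. All sums below run over one epoch.

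**A pilot fit.** Using one copy, fit the rewards by least squares among sequences with at most $\Gamma$ periods and an unrestricted parameter in each. Dynamic programming finds this fit. Let $\pi_t$ be the fitted value clipped to $[-1,1]$, and let $\delta_t=(\mu_t-\pi_t)/\Delta$.

Before clipping, the error lies in one of at most $(T+1)^\Gamma$ subspaces of dimension at most $2\Gamma d$. Its norm is at most twice that of the noise projected on this subspace. A union bound gives, with high probability,
$$\sum_t\delta_t^2\le R_0M_0,\qquad R_0=O(\sigma^2(d+\log T)).\tag{4}$$
Condition on the pilot, and define the known polynomials
$$a_t(\delta)=\frac{\psi_{x_t}(\pi_t+\Delta\delta)}{Z_{x_t}(\pi_t)}=a_{t0}+a_{t1}\delta+a_{t2}\delta^2 .$$
They satisfy $\sum_k\|a_{tk}\|=1$, $|a_{tk}|\le3\beta/\Delta^2\le T$, and $\langle w,a_t(\delta_t)\rangle=0$.

By (1), an uncovered round has $\|a_t(\delta_t)\|>\rho/(1+|\delta_t|)^2$. By (4), at most $M_0/(2N_e)$ rounds have $\delta_t^2>2N_eR_0$. Hence the hypothesis of item 2 implies
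$$\sum_t\|a_t(\delta_t)\|\ge2\gamma M_0,\qquad\gamma=\frac{\rho}{4N_e(1+\sqrt{2N_eR_0})^2}.\tag{5}$$

Call a round *steep* if $Z_{x_t}(\pi_t)>G\Delta^2$, and *flat* otherwise. The value $G=\Lambda^{O(1)}$ is fixed below. One of the two classes contributes at least $\gamma M_0$ to (5).

**Windows.** Given a class and a number $N\ge1$, divide each user's rounds of that class into consecutive *windows* of $\ell=\lceil1/(N\Delta^2)\rceil$ rounds, the last possibly shorter. Then $\ell\le2M_0/\Gamma$. The number of windows is at most
$$\Gamma+M_0/\ell\le\min\{2\Gamma N,\,3M_0/\ell\}.$$
A window is *pure* if its parameter is constant, and *mixed* otherwise. Mixed windows exist only if $\ell\ge2$, so they contain at most $2M_0/N$ rounds.

Let $\Pi$ project on the column space of a window's design matrix. With a fresh copy $y$, put $\tilde\delta_t=((\Pi y)_t-\pi_t)/\Delta$. This is Gaussian with known variance $s_t^2=\sigma^2\Pi_{tt}/\Delta^2$. Its mean is $\delta_t$ in a pure window. Since $\operatorname{tr}\Pi\le d$,
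$$\sum_ts_t^2\le2\sigma^2dNM_0.\tag{6}$$

**The test for steep rounds.** Choose $N=\Lambda^{O(1)}$ with $2/N+\sqrt{2R_0/N}\le\gamma/4$. Let $b_t(\delta)=a_{t0}+a_{t1}\delta$. On steep rounds $\|a_{t2}\|\le1/G$, so
$$\sum_t\|b_t(\delta_t)-a_t(\delta_t)\|\le R_0M_0/G.\tag{7}$$

Write $b_t^j$ for coordinate $j$ of $A^{-1/2}b_t$. With two more copies, put $\delta_t'=(y_t'-\pi_t)/\Delta$ and $\delta_t''=(y_t''-\pi_t)/\Delta$. For each $j\le D$, define a sign for every round and for every window $I$:
$$\chi_t=\operatorname{sign}b_t^j(\tilde\delta_t),\qquad\chi_I=\operatorname{sign}\sum_{t\in I}\chi_tb_t^j(\delta_t').$$
Then set
$$g_j=\sum_I\chi_I\sum_{t\in I}\chi_tb_t(\delta_t'').$$
The first sign finds the signal in pure windows. The second prevents mixed windows from cancelling it.

Let $\bar g_j$ be the same sum with $\delta_t$ in place of $\delta_t''$. Then
$$\mathbb E\|g_j-\bar g_j\|^2\le\sigma^2M_0^2/\Gamma,\qquad|\langle w,\bar g_j\rangle|\le\beta R_0M_0/G.\tag{8}$$

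Suppose the steep rounds contribute $\gamma M_0$ to (5), and $R_0/G\le\gamma/4$. We have $\|b_t(\delta_t)\|\le1+|\delta_t|$. By (4) and Cauchy–Schwarz, these norms sum to at most $\gamma M_0/4$ over mixed windows. With (7), some $j$ therefore has $\sum|b_t^j(\delta_t)|\ge\gamma M_0/(2D)$ over pure windows.

For this $j$, let $u_I=\sum_{t\in I}\chi_tb_t^j(\delta_t)$. By (6), $\sum_ts_t\le\sigma\sqrt{2dN}M_0$. Lemma 11 shows that the sum of $u_I$ over pure windows has mean at least $2\gamma_1M_0$, for some $\gamma_1=\Lambda^{-O(1)}$. Windows are independent, so its variance is at most $4\ell\sum_ts_t^2\le\Lambda^{O(1)}M_0^2/\Gamma$. Hence $\sum_I|u_I|\ge\gamma_1M_0$ with high probability.

Now condition on the $\chi_t$. In every window, $\chi_I$ is the sign of $u_I$ plus independent centered Gaussian noise. The standard deviations of these noises sum to at most $\sigma\sqrt{2N}M_0$, and their variances to at most $\sigma^2M_0^2/\Gamma$. Lemma 11 and Chebyshev's inequality give, with high probability,
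$$\|\bar g_j\|\ge\sum_I\chi_Iu_I\ge2\gamma_2M_0,\qquad\gamma_2=\Lambda^{-O(1)}.$$

Neither $\gamma_1$ nor $\gamma_2$ depends on $G$. We may therefore fix $G=\max\{1,\,4R_0/\gamma,\,2\beta R_0/\gamma_2\}$. The test returns $g_j/\|g_j\|$ if $\|g_j\|\ge\gamma_2M_0$ for some $j$.

By (8), with high probability it returns a vector in the case just considered. In every case, with high probability, $|\langle w,g_j\rangle|\le\gamma_2M_0$ for all $j$ and $|\delta_t''|\le T$ for all $t$. A returned vector then has Euclidean norm at most $2T^2/\gamma_2$, and is a cut.

**The test for flat rounds.** On a flat round, $P_{x_t}(\pi_t+\Delta\delta)/\Delta^2$ is monic in $\delta$. Its other two coefficients have absolute sum at most $R=\beta G$. So both roots lie in $[-R,R]$, which gives
$$|\delta_t|\le R,\qquad|x_t^\top(\phi_1-\phi_2)|\le2R\Delta,\qquad\|a_t(\delta_t)\|\le R^2.$$

Form windows with a new value $N'$ in place of $N$. Discard rounds with $\Pi_{tt}>h'/\ell$, where $h'=6dR^2/\gamma$. At most $3dM_0/h'$ rounds are discarded, and they contribute at most $\gamma M_0/2$ to (5).

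On the remaining flat rounds, define
$$\Sigma=\sum_ta_t(\delta_t)a_t(\delta_t)^\top,\qquad\tau=\frac{\gamma^2M_0}{8D}.$$
We have $\Sigma w=0$. If the flat rounds contribute $\gamma M_0$ to (5), Cauchy–Schwarz gives $\operatorname{tr}(A^{-1}\Sigma)\ge\gamma^2M_0/4$. Then $A^{-1/2}\Sigma A^{-1/2}$ has an eigenvalue of at least $2\tau$.

Each summand of $\Sigma$ is a known polynomial of degree four in $\delta_t$. Form $\hat\Sigma$ by replacing $\delta_t^k$ with $s_t^k\mathrm{He}_k(\tilde\delta_t/s_t)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. If $s_t=0$, use $\tilde\delta_t^k$. This replacement has mean $(\mathbb E\tilde\delta_t)^k$, so it is unbiased in pure windows.

In a mixed window, the vector of means differs from a linear one by at most $2R\Delta$ in each entry. Since $\Pi_{tt}\le h'/\ell$, this gives
$$|\mathbb E\tilde\delta_t-\delta_t|\le2R(1+\sqrt{h'}).$$
The bias of $A^{-1/2}\hat\Sigma A^{-1/2}$ thus has norm $O(R^4h'^2M_0/N')$. Choose $N'=\Lambda^{O(1)}$ to make it at most $\tau/(2\beta)$.

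Next, $s_t^2\le\sigma^2h'N'$. After conjugation by $A^{-1/2}$, each summand therefore has expected squared Frobenius norm $\Lambda^{O(1)}$. Windows are independent, so the total variance is at most $\Lambda^{O(1)}\ell M_0\le\Lambda^{O(1)}M_0^2/\Gamma$. With high probability,
$$\big\|A^{-1/2}(\hat\Sigma-\Sigma)A^{-1/2}\big\|_{\mathrm{op}}\le\tau/\beta.\tag{9}$$

If $A^{-1/2}\hat\Sigma A^{-1/2}$ has a unit eigenvector $e$ with eigenvalue $\tau'\ge\tau$, the test returns
$$a=A^{1/2}e=\hat\Sigma A^{-1/2}e/\tau'.$$
By (9), it does so whenever the flat rounds contribute $\gamma M_0$. We have $\|a\|=1$, and (9) with $\Sigma w=0$ gives $|\langle w,a\rangle|\le1$. Gaussian tails bound all the Hermite estimates by $\Lambda^{O(1)}$ with high probability, so $|a|\le\Lambda^{O(1)}T^2$. Thus $a$ is a cut. This proves items 1 and 2. ∎

### B.3 Proof of Lemma 10

Only kept split rounds enter this subsection. For such a round, write the endpoints of $S_t$ as $c_t\pm r_t$, where $r_t\ge\Delta/2$. Let $l_t\in\{\pm1\}$ indicate the right endpoint. Put
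$$\tilde x_t=x_t/r_t,\qquad\tilde y_t=(y_t-c_t)/r_t,\qquad v=(\phi_1-\phi_2)/2.$$
Let $z_t=1$ if $\theta_t=\phi_1$, and $z_t=-1$ otherwise. Lemma 3 gives
$$|\mathbb E\tilde y_t-l_t|\le2\varepsilon,\qquad|v^\top\tilde x_t-z_tl_t|\le2\varepsilon.\tag{10}$$

Divide each user's rounds into blocks of $B=\lceil C_1\sigma^2\Delta^{-2}\log T\rceil$ rounds, for a large constant $C_1$. Let $\mathcal B_t$ be the user's last complete block before $t$. Call $t$ *clean* if $\mathcal B_t$ exists and shares the parameter $\theta_t$ throughout. At most $2\Gamma B$ rounds are not clean, and $\Gamma B=O(M_0\log^2T)$.

**The rule.** If $\mathcal B_t$ does not exist, choose either endpoint. Otherwise let $F_t$ be the matrix with rows $\tilde x_s\otimes\tilde x_t/\sqrt B$, for $s\in\mathcal B_t$. Let $Y_t$ be the vector with entries $\tilde y_s\tilde y_t/\sqrt B$. Starting from $H=I$ and $b=0$, compute
$$H_t=H+F_t^\top F_t,\qquad\hat o_t=F_tH_t^{-1}b,\qquad\omega_t=\operatorname{tr}(F_tH_t^{-1}F_t^\top).$$
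Using a second copy $\tilde y'$, predict
$$\hat l_t=\operatorname{sign}\sum_{s\in\mathcal B_t}\hat o_{t,s}\,\tilde y_s'/\sqrt B.\tag{11}$$
This prediction is available whether or not the round is then kept.

A kept round is *trained* if $\omega_t\ge1/(C_2\Gamma B)$, for a large constant $C_2$. On trained rounds only, set $H\leftarrow H_t$ and $b\leftarrow b+F_t^\top Y_t$. Under the conditioning of the lemma, the set of trained rounds is deterministic.

**Approximation error.** Let $w_0=v\otimes v$, and let $o_t$ be the unit vector with entries $l_sl_t/\sqrt B$. By (10), both $\mathbb EY_t$ and $F_tw_0$ have norm at most two. On clean rounds, both are within $5\varepsilon$ of $o_t$.

Over trained rounds, $\sum_t\omega_t\le\log\det H=O(d^2\log T)$. So there are $O(C_2\Gamma Bd^2\log T)$ trained rounds. Choose $\rho$ so that $\varepsilon\le1/100$ and $C_2\varepsilon^2d^2\log T\le1$. Then
$$\sum_{t\text{ trained}}|\mathbb EY_t-F_tw_0|^2=O(\Gamma B),\tag{12}$$
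with a constant independent of $C_2$.

**Noise.** Each $\tilde y_t$ has variance at most $B$ and occurs in at most $2B$ products, all involving distinct pairs. Expanding the products shows that any linear combination of the entries of the $Y_t$, with coefficient norm at most one, has variance at most $17B$.

Each coordinate of $H^{-1/2}(b-\mathbb Eb)$ is such a combination, centered. It is also a Gaussian polynomial of degree two, so it has exponential tails. With probability at least $0.995$, at all times,
$$|H^{-1/2}(b-\mathbb Eb)|^2=O(d^2B\log^2T).\tag{13}$$

**Trained rounds.** Apply Lemma 12 to the responses $\mathbb EY_t$. With (12), it gives $\sum_t|\mathbb E\hat o_t-\mathbb EY_t|^2=O(\Gamma B)$. By (13),
$$\sum_t|\hat o_t-\mathbb E\hat o_t|^2=O(d^4B\log^3T)=O(\Gamma B).$$
Thus only $O(\Gamma B)$ clean trained rounds have $|\hat o_t-o_t|>1/2$.

**Untrained rounds.** Summing over earlier trained rounds,
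$$b-H_tw_0=\sum_sF_s^\top(\mathbb EY_s-F_sw_0)+(b-\mathbb Eb)-w_0-F_t^\top F_tw_0 .$$
By (12) and (13), $|H_t^{-1/2}(b-H_tw_0)|^2=O(\Gamma B)$. Hence
$$|\hat o_t-F_tw_0|^2\le\omega_t\cdot O(\Gamma B)=O(1/C_2).$$
For large $C_2$, every clean untrained round has $|\hat o_t-o_t|\le1/2$.

**The decision.** Suppose $|\hat o_t-o_t|\le1/2$, and condition on the first copy. The sum in (11), multiplied by $l_t$, is Gaussian. Its mean is at least $\langle\hat o_t,o_t\rangle-3\varepsilon\ge0.4$, and its variance is at most $9/(C_1\log T)$. For large $C_1$, all these decisions are right with probability at least $0.995$. ∎

## Appendix C. Technical lemmas

**Lemma 11.** *Let $u_i$ be real numbers, and let $\xi_i$ be centered Gaussians with standard deviations at most $s_i$. Put $U=\sum_i|u_i|$ and $X_i=u_i\operatorname{sign}(u_i+\xi_i)$. Then $\big|X_i-|u_i|\big|\le2|\xi_i|$ and, if $U>0$,*
$$\mathbb E\sum_iX_i\ge\frac{U^2}{2(U+\sum_is_i)}.$$

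*Proof of Lemma 11.* The sign is wrong only if $|\xi_i|\ge|u_i|$, which gives the first claim. For $x\ge0$, a standard normal lies in $[-x,x]$ with probability at least $x/(2+2x)$. Hence $\mathbb EX_i\ge u_i^2/(2|u_i|+2s_i)$. Sum and apply Cauchy–Schwarz. ∎

**Lemma 12 (Vovk–Azoury–Warmuth, vector form).** *Let $H_t=I+\sum_{s\le t}F_s^\top F_s$, $b_t=\sum_{s\le t}F_s^\top Y_s$ and $\hat o_t=F_tH_t^{-1}b_{t-1}$. For every $u$,*
$$\sum_{t\le T}|Y_t-\hat o_t|^2\le|u|^2+\sum_{t\le T}|Y_t-F_tu|^2+\max_t|Y_t|^2\log\det H_T.$$

*Proof of Lemma 12.* Let $\Phi_t=b_t^\top H_t^{-1}b_t=\max_u(2u^\top b_t-u^\top H_tu)$. Evaluating the maximum for $\Phi_{t-1}$ at $H_t^{-1}b_{t-1}$ gives
$$\Phi_t-\Phi_{t-1}\le2\langle\hat o_t,Y_t\rangle-|\hat o_t|^2+|Y_t|^2\operatorname{tr}(F_tH_t^{-1}F_t^\top).$$
The trace is at most $\log\det H_t-\log\det H_{t-1}$. Sum over $t$ and use $\Phi_T\ge2u^\top b_T-u^\top H_Tu$. ∎

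*Proof of Proposition 1.* An expert consists of $m$ points of a $1/T$-net of the unit ball, the starting times of at most $\Gamma$ periods, and a label for each period. The number $\mathcal N$ of experts satisfies $\log\mathcal N=O((\Gamma+md)\log(mT))$. One expert predicts every mean within $1/T$.

Give an expert with predictions $f_s$ the weight $\exp(-\frac14\sum_{s<t}(y_s-f_s)^2)$. Predict the weighted average $\hat\mu_t$. For $|\delta|\le2$ and standard normal $\eta$,
$$\mathbb E\,e^{-(\delta^2-2\delta\eta)/4}=e^{-\delta^2/8}\le1-\delta^2/16.$$
Divide all weights by $\exp(-\frac14\sum_{s<t}\eta_s^2)$. By Jensen's inequality, the logarithm of their sum decreases in expectation by at least $\mathbb E(\hat\mu_t-\mu_t)^2/16$ in round $t$. Comparing with the accurate expert gives $\mathbb E\sum_t(\hat\mu_t-\mu_t)^2=O(\log\mathcal N)$.

For any predictions and any $\gamma>0$, inverse-gap weighting has expected regret at most $2K/\gamma+(\gamma/4)\mathbb E(\hat\mu_t-\mu_t)^2$ in each round (Foster and Rakhlin, 2020). Sum over rounds and optimize $\gamma$. ∎
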